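# Increasing marginal returns can make optimal harvesting robustly chaotic

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the deterministic harvesting of a single stock with discount factor $\beta$. The growth function $f$ is $C^3$ with $f'>0$ and $f''<0$. The return $R$ is a $C^3$ function of the harvest alone, with $R''>0$, and some harvest is profitable. If $\beta f'(0)\le 1$, every optimal plan exhausts the stock. If $\beta f'(0)>1$, we construct a return, depending on $f$ and $\beta$, for which optimal plans are ergodically chaotic from almost every initial stock and asymptotically cyclic from at most countably many. This persists under all $C^2$-small perturbations of $f$, $\beta$ and $R$ within the class. The optimal plans enter a nowhere dense compact set of positive Lebesgue measure, and the value function has a dense set of kinks.

**Keywords:** Dynamic programming; renewable resources; increasing marginal returns; pulse fishing; ergodic chaos.

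## 1 Introduction

This paper asks whether the optimal exploitation of a renewable resource under increasing marginal returns must settle, at least typically, into a cycle. We show that it need not.

In the basic model a stock $x_t$ grows to $f(x_t)$. A sole owner takes a harvest $h_t$, leaves $x_{t+1}=f(x_t)-h_t$, and maximizes $\sum\beta^tR(h_t)$. If $f$ is increasing and $R$ is increasing and strictly concave, optimal plans are monotone and converge, even when $f$ is not concave (Dechert and Nishimura [10]). For linear returns, see Clark [5].

A convex return rewards large harvests separated by closed seasons. Hannesson [13] and Dawid and Kopel [7, 8] studied the resulting cycles. Maroto and Moran [17, 18] developed a Lipschitz theory for such problems, which in [18] covers plans that are only eventually interior. For logistic growth and a convex return they computed an attracting cycle of period five. They proposed several phenomena for further study, among them the asymptotic cyclicity of optimal plans and the upward jumps of the marginal value function. Results without discount also suggest cycles: periodic optimizers are generic for expanding maps (Contreras [6]) and for twist maps (Du, Su and Thieullen [12]).

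Optimal chaos is known in models with more freedom:

- Boldrin and Montrucchio [3] and Deneckere and Pelikan [11] obtained it under heavy discounting.
- Nishimura, Sorger and Yano [20] and Nishimura and Yano [21] obtained ergodic chaos under arbitrarily mild discounting, in two-sector models adapted to the discount factor.
- Majumdar and Mitra [16] obtained it for a set of parameters of positive measure, with a return that depends also on the stock.
- Mitra and Sorger [19] proved that topological chaos can be robust. That notion says nothing about typical initial stocks.
- Dawid, Kopel and Feichtinger [9, 14] gave nonconcave constructions.

Here the growth function and the discount factor are given, and the return may depend only on the harvest. Our main result (Theorem 15) is a dichotomy for every $C^3$ growth function with $f'>0$, $f''<0$ and fixed points $0$ and $1$. If $\beta f'(0)\le1$, extinction is optimal for every return in our class. If $\beta f'(0)>1$, there is an open set of convex returns for which almost every initial stock leads to ergodic chaos. The set is open in $f$ and $\beta$ as well. So Clark's condition for conservation is exactly the condition under which robust chaos is possible. To our knowledge, ergodic chaos had not been established in this model, nor obtained on an open set of returns for an arbitrarily prescribed technology and discount factor.

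The returns are constructed, not estimated. They depend on $f$ and $\beta$, and they are close to zero on harvests below half of the carrying capacity.

In Section 3 we build a return for which two different rotations are exactly equally profitable. As in [3], we choose a candidate value function first and derive the return from it. In Section 4 we break the tie and prove that the optimal policy is expanding for all nearby data. The resulting interval map has a dense set of discontinuities, so the theorem of Lasota and Yorke [15] does not apply, and in Section 5 we construct the invariant measures directly. Section 6 contains examples.

## 2 Preliminaries

### 2.1 *The optimization problem*

A *plan* from $x\in[0,1]$ is a sequence with $x_0=x$ and $0\le x_{t+1}\le f(x_t)$. We put $h_t=f(x_t)-x_{t+1}$ and

$$V(x)=\max\sum_{t=0}^\infty\beta^tR(h_t),\qquad v=\beta V .$$

Thus $V(x)=\max_{0\le y\le f(x)}\{R(f(x)-y)+v(y)\}$. The set of maximizers is the optimal policy correspondence $G(x)$.

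We speak of a *harvest* only when $h_t>0$, and then $x_{t+1}$ is its *escapement*. The *calendar* of a plan is the set of its harvest dates. A plan is *asymptotically cyclic* if $x_t-p_t\to0$ for some periodic sequence $p_t$. We write $f^n$, $n\in\mathbb Z$, for the iterates of $f$, and $|\cdot|$ also for Lebesgue measure.

### 2.2 *Assumptions*

**Assumption I:** *$f\in C^3[0,1]$, $f(0)=0$, $f(1)=1$, and $f'>0$, $f''<0$ on $[0,1]$.*

**Assumption II:** *$R\in C^3[0,1]$, $R(0)=0$, $R(1)>0$, and $R''>0$ on $[0,1]$.*

Assumption I gives $f'(0)>1>f'(1)$ and $f(x)>x$ on $(0,1)$. A *datum* is a triple $(f,\beta,R)$ satisfying both assumptions, with $0<\beta<1$. The set of data carries the $C^2$ topology in $f$ and $R$.

**Definition 1** *A datum is chaotic if it has the following properties.*

*i) No optimal plan from $x>0$ reaches $0$. Each calendar is used by optimal plans from at most two initial stocks $x>0$. At most countably many initial stocks admit an asymptotically cyclic optimal plan.*

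*ii) There is a nowhere dense compact set $K\subset(0,1)$, with $|K|>0$, on which $G$ is a continuous map $g:K\to K$. Every optimal plan from $x>0$ lies in $K$ from its first escapement on.*

*iii) There are finitely many ergodic $g$-invariant probability measures, absolutely continuous and of positive entropy, with the following property. For almost every $x$ and every optimal plan from $x$, the measures $\frac1N\sum_{t<N}\delta_{x_t}$ converge weakly to one of them.*

*iv) $V$ is locally Lipschitz on $(0,1)$. Its points of nondifferentiability form a countable dense set, and at each of them the derivative jumps upwards.*

### 2.3 *Elementary properties of optimal plans*

**Lemma 2** *Consider triples $(f,\beta,R)$ in which $f$ satisfies Assumption I and $R$ is continuous with $R(0)=0$.*

*i) Optimal plans exist, $V$ is nondecreasing, and $R(h_t)\ge0$ along every optimal plan.*

*ii) If a sequence of such triples converges uniformly to another one, the value functions converge uniformly, and coordinatewise limits of optimal plans are optimal. In particular, the optimal plans of a fixed triple form a compact set.*

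**Proof.** Write $x_{t+1}=\theta_tf(x_t)$ with $(\theta_t)\in[0,1]^{\mathbb N}$. The objective is jointly continuous in $(\theta_t)$, $x_0$ and the triple. Compactness and the maximum theorem (Stokey et al. [22]) give existence and part ii). Harvests that are feasible from one stock remain feasible from a larger one. Hence $V$ is nondecreasing, and a harvest with negative return can be omitted. ■

**Proposition 3** *For a datum with $\beta f'(0)\le1$, every optimal plan reaches $0$ in finite time.*

**Proof.** Suppose that $x_t>0$ for all $t$. Since $R(1)>0$, we have $V>0$ on $(0,1]$, so there are infinitely many harvests. Each has $R'(h)>R(h)/h\ge0$. Varying the escapement between consecutive harvests gives, for any two harvest dates $t<t'$,

$$R'(h_t)=R'(h_{t'})\prod_{l=t+1}^{t'}\beta f'(x_l).$$

Every factor in the product is less than $1$, so the harvests increase. The product is at least $R'(h_t)/R'(1)$, so its factors tend to $1$. This forces $x_l\to0$, and hence $h_l\to0$, a contradiction. ■

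The next lemma will exclude small harvests.

**Lemma 4** *Let $f$ satisfy Assumption I, let $\beta f'(0)>1$, and let $R_*$ be continuous with $R_*(0)=0<R_*(1)$. There is $c>0$ with the following property. If $(\tilde f,\tilde\beta,R)$ is a datum with $(\tilde f,\tilde\beta)$ close enough to $(f,\beta)$ and $R$ uniformly close enough to $R_*$, then every harvest $h$ of an optimal plan satisfies $R'(h)\ge c$.*

**Proof.** We omit the tildes. All constants are uniform over the data considered. Fix $\bar x\in(0,1)$ and $q>1$ with $\beta f'\ge q$ on $[0,\bar x]$. By Lemma 2, $v(\bar x)$ is bounded away from $0$ and $v(1)$ is bounded.

For $y>0$, let $\tau$ be the least $t\geq 0$ with $f^t(y)\ge\bar x$. Then $v(y)\ge\beta^\tau v(\bar x)$, and $\beta^tf^t(y)\le q^{t-\tau}\beta^\tau$ for $t\le\tau$. Therefore

$$\sum_{t\ge0}\beta^tf^t(y)\le C_0v(y). \tag{1}$$

Let $h$ be an optimal harvest with escapement $y$. If $y=0$, comparison with not harvesting gives $R(h)\ge v(h)\ge h/C_0$, so $R'(h)\ge1/C_0$.

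If $y>0$, take an optimal plan from $x_0=y$. Let $n\le\infty$ be the first date with $R'(h_n)>1/(2C_0)$. For $t<n$ we have $R(h_t)\le f^{t+1}(y)/(2C_0)$, so (1) gives $v(y)\le v(y)/2+\beta^nv(1)$. Hence $n\le\tau+N$ for a constant $N$.

Now reduce $h$ slightly, keep $h_0,\dots,h_{n-1}$, and add the resulting surplus to $h_n$. Optimality gives

$$R'(h)\ge R'(h_n)\prod_{t=0}^n\beta f'(x_t)\ge\frac{(\beta f'(1))^{N+1}}{2C_0},$$

because $x_t\le f^t(y)<\bar x$ for $t<\tau$. ■

## 3 A return function with two equally profitable rotations

In Sections 3 to 5, until Theorem 15, $f$ and $\beta$ are fixed with $\beta f'(0)>1$. Put

$$\ell=\log(\beta f'),\qquad A=\ell(0)>0,\qquad B=-\ell(1)>0,$$
$$L_n=\sum_{t=0}^{n-1}\ell\circ f^t=\log\big(\beta^n(f^n)'\big).$$

Notice that $\ell'<0$ on $[0,1]$. Choose $0<u_0<(A+B)/8$ and a $C^\infty$ function $\vartheta:\mathbb R\to\mathbb R$ with

$$0<\vartheta'<1,\qquad\vartheta(u+A+B)=\vartheta(u)+A,\qquad\vartheta(u)=\tfrac25u\quad\text{for }|u|\le u_0 .$$

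This is possible for small $u_0$, since $0<A/(A+B)<1$. Next choose integers $i,j\ge1$ with

$$0\le d:=iA-jB<u_0/10 .$$

If $A/B$ is rational we can take $d=0$. Otherwise we use the density of the multiples of $A$ modulo $B$.

### 3.1 *Long closed seasons*

We now let an integer $k$ tend to infinity. The symbol $\asymp$ means that the ratio of two quantities lies between positive constants independent of $k$.

The function $L_k$ decreases from $kA$ to $-kB$. Let $y(u)$ be its inverse, and put $s(u)=f^k(y(u))$ and $\sigma=1-s(0)$.

**Lemma 5** *As $k\to\infty$, we have $\sigma\to0$. For each fixed $l\in\mathbb Z$, uniformly on bounded sets of values of $u$,*

$$f^l(y(u))\asymp-\frac{d}{du}f^l(y(u))\asymp\beta^k\sigma,\qquad 1-f^l(s(u))\asymp-\frac{d}{du}f^l(s(u))\asymp\sigma .$$

**Proof.** Let $\psi(x)=f(x)-x$. For $x\in[y,f(y)]$ we have

$$0\le L_t(y)-L_t(x)\le\ell(y)-\ell(f^ty)\le A+B.$$

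The mean value theorem then gives $(f^t)'(y)\asymp\psi(f^ty)/\psi(y)$, uniformly in $t$ and $y\in(0,1)$. Taking $t=k$, $y=y(u)$ and $s=s(u)$, we get $\psi(y)\asymp\beta^k\psi(s)$, so $\psi(y)\to0$.

The points $y$ cannot accumulate at $1$, for then $L_k(y)$ would be unbounded below. Hence $y\to0$. If $s$ stayed away from $1$ along a subsequence, all but boundedly many terms of $L_k(y)$ would exceed $A/2$, which is also impossible. Hence $s\to1$, and $y\asymp\beta^k(1-s)$. Moreover,

$$-L_k'(y)=\sum_{t<k}|\ell'(f^ty)|\,(f^t)'(y)\asymp\frac{s-y}{\psi(y)}\asymp\frac1y .$$

Thus $-y'(u)\asymp y$ and $-s'(u)\asymp1-s$. Integrating the second estimate gives $1-s(u)\asymp\sigma$. This proves the case $l=0$. The general case follows because $f^l$ is a fixed diffeomorphism of $[0,1]$. ■

The function $P$ in the next lemma will be the logarithm of a shadow price.

**Lemma 6** *For large $k$ there are $P\in C^2(0,1)$ and points $y^*<1/20$ and $s^*>19/20$ such that:*

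*i) $P=\ell+P\circ f$, and $P(y(u))=\frac25u$ for $|u|\le u_0$.*

*ii) $P'<0$ on $(0,y^*]$, $P'>0$ on $[s^*,1)$, and $P<-u_0-1$ on $[y^*,s^*]$. Moreover $P\to+\infty$ at $0$ and at $1$.*

**Proof.** All limits in this proof are in $C^1$, on bounded intervals of the coordinate $u=L_k(y)$. In this coordinate $f$ is the map $u\mapsto u-\ell(y(u))+\ell(s(u))$. By Lemma 5 it converges to $u\mapsto u-A-B$, and $\ell(y(u))\to A$. Hence, with $P_0=\vartheta\circ L_k$, the defect $\ell+P_0\circ f-P_0$ tends to $0$.

Let $y_1=y((A+B)/2)$. Fix a smooth function $\chi(u)$ equal to $1$ near $(A+B)/2$ and to $0$ for $u\le(A+B)/4$. Near the interval $[y_1,f(y_1)]$ define

$$P=P_0+\chi\cdot(\ell+P_0\circ f-P_0).$$

The equation $P=\ell+P\circ f$ holds near $y_1$, so it extends $P$ to a $C^2$ function on $(0,1)$. This proves i).

Applying the equation a bounded number of times shows that $P(y(u))\to\vartheta(u)$. Consequently $P(s(u))=P(y(u))-u\to\vartheta(u)-u$. The first limit has positive derivative and tends to $-\infty$ as $u\to-\infty$. The second has negative derivative and tends to $-\infty$ as $u\to+\infty$.

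Take $y^*=y(-Q)$ and $s^*=s(Q)$ for a large fixed $Q$. For large $k$ we have $P'<0$ on $[f^{-1}(y^*),y^*]$ and $P'>0$ on $[s^*,f(s^*)]$, and $P<-u_0-1$ on both intervals.

The identity $P'=\ell'+(P'\circ f)f'$ propagates the first sign to the left and the second to the right. Every orbit of $f$ in $(0,1)$ meets both intervals. Along it, the sequence $t\mapsto P(f^tx)$ is convex, since its increments $-\ell(f^tx)$ increase from $-A$ to $B$. This gives the bound on $[y^*,s^*]$ and the limits at $0$ and $1$. ■

We consider two types of rotation, indexed by a sign $a=\pm1$:

$$(k_+,i_+)=(k,0),\qquad(k_-,i_-)=(k+j,\,i).$$

**Lemma 7** *There is $M\ge1$ such that, for all large $k$, there exist a $C^\infty$ map $\xi:[-5,5]\to(0,y^*)$ with $\xi'<0$ and $C^1$ maps $T_\pm:[-2,2]\to[-5,5]$ with the following properties.*

*i) $P\circ\xi>-u_0$ and $f(\min\xi)>\max\xi$. In particular, the iterates under $f$ of the range of $\xi$ are pairwise disjoint.*

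*ii) $P(f^{k_a}\xi(z))=P(f^{-i_a}\xi(T_az))$. The function $T_a(z)-(a-\frac32z)$ and its derivative are less than $1/100$ in absolute value.*

*iii) Put*

$$h_a(z,z')=f^{k_a}\xi(z)-f^{-i_a}\xi(z'),\qquad\varphi_a=a\,\frac{h_a-h_a(0,0)}{\partial_1h_a(0,0)} .$$

*Then $1/M<a\,\partial_1\varphi_a<M$ and $|\partial_2\varphi_a|<M\beta^k$.*

**Proof.** Define

$$\eta(u,u')=L_j(s(u))+L_i(f^{-i}y(u'))=d+\sum_{l=0}^{j-1}\big(B+\ell(f^ls(u))\big)-\sum_{l=1}^{i}\big(A-\ell(f^{-l}y(u'))\big).$$

By Lemma 5 the first sum is $\asymp\sigma$ and the second is $\asymp\beta^k\sigma$. Hence $\eta_0:=\eta(0,0)$ is positive for large $k$, even when $d=0$. Also $\eta_0\to d$, and the partial derivatives of $\eta$ tend to $0$.

Introduce the coordinate $z$ by $u=\eta_0(\frac54z-\frac12)$, and put $\xi(z)=y(u)$. For $|z|\le5$ and large $k$ we have $|u|<u_0$. This gives i), since $f$ shifts $u$ by nearly $A+B$.

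By Lemma 6 i), the equation $P(f^{k_a}y(u))=P(f^{-i_a}y(u'))$ reads

$$u'=-\tfrac32u\quad(a=+1),\qquad u'=-\tfrac32u-\tfrac52\eta(u,u')\quad(a=-1).$$

In the new coordinate these equations are

$$z'=1-\tfrac32z,\qquad z'=1-\tfrac32z-2\eta/\eta_0 .$$

As a function of $(z,z')\in[-5,5]^2$, the ratio $\eta/\eta_0$ tends to $1$ in $C^1$. This gives ii).

Lemma 5 gives $-\partial_1h_a\asymp\eta_0\sigma$ and $\partial_2h_a\asymp\eta_0\beta^k\sigma$, which proves iii).

So far $\xi$ is only $C^2$. All the inequalities obtained are strict and involve at most first derivatives. They therefore persist when $\xi$ is replaced by a sufficiently $C^1$-close $C^\infty$ parametrization of the same interval. ■

We now fix $k$ so large that Lemmas 6 and 7 hold and

$$\gamma:=2\beta^k\le10^{-3}M^{-2}. \tag{2}$$

A *pulse of type $a$ from $z$ to $z'$* is the following piece of a plan. The stock starts at $\xi(z)$ and grows for $k_a$ periods, at the end of which $h_a(z,z')$ is harvested. It then grows freely for $i_a$ further periods and arrives at $\xi(z')$.

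### 3.2 *The return function*

Let $W(x)=\int_0^xe^{P}$. Since $e^P=\beta f'e^{P\circ f}$, the integrals over the intervals $[f^{-n-1}x,f^{-n}x]$ form a geometric series of ratio $\beta$. Thus $W$ is finite and strictly increasing on $[0,1)$, and

$$W=\beta\,W\circ f. \tag{3}$$

For $p\ge e^{-u_0}$, the equation $W'=p$ has exactly two solutions, $\alpha(p)<y^*$ and $\omega(p)>s^*$. Put

$$H(p)=\int_0^1(p-W')^+=\int_{\alpha(p)}^{\omega(p)}(p-W').$$

Then $H'=\omega-\alpha$, so $H$ is $C^3$ with $H''>0$. Also $H(p)\ge\frac9{10}(1-e^{-1})p>p/2$.

Define the disjoint compact intervals $\Pi_a=\{W'(f^{-i_a}\xi(z)):|z|\le\frac32\}$ and the convex functions

$$R_a(h)=\max_{p\in\Pi_a}\{ph-H(p)\},\qquad R_*=\max\{0,R_+,R_-\}.$$

The zero set of $R_*$ in $[0,1]$ is an interval $[0,h_*]$ with $1/2<h_*<1$. On the interval $H'(\Pi_a)$, the function $R_a$ is the Legendre transform of $H$. There it strictly exceeds $\max\{0,R_{-a}\}$, and in the interior it is $C^3$ with $R_a''>0$.

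Since $\int_y^s(p-W')\le H(p)$, we have

$$R_*(s-y)\le W(s)-W(y)\qquad(0\le y\le s<1). \tag{4}$$

For $y<s$, equality holds exactly when $(y,s)=(\alpha(p),\omega(p))$ for some $p\in\Pi_+\cup\Pi_-$. By Lemma 7 ii), these are the pairs

$$(y,s)=\big(f^{-i_a}\xi(T_az),\,f^{k_a}\xi(z)\big)\quad\text{with }|z|\le2,\ |T_az|\le\tfrac32 . \tag{5}$$

Finally, put

$$Z=[-\tfrac85,\tfrac85],\qquad Z_a=\{z\in Z:az\ge-\tfrac1{50}\},\qquad\Sigma_a=\{(z,T_az):z\in Z,\ |T_az|\le\tfrac32\}.$$

Notice that $|T_az|\le1.41$ for $z\in Z_a$.

**Lemma 8** *The problem $(f,\beta,R_*)$ has the following properties.*

*i) For $z\in Z$, every optimal plan from $\xi(z)$ begins with a pulse of some type $a$, from $z$ to a point $z'$ with $(z,z')\in\Sigma_a$. No optimal plan from $f^{-i}\xi(z)$ harvests in its first $i$ periods.*

*ii) Every optimal harvest $h\ge h_*$ has an escapement $f^{-e}\xi(z)$ with $e\in\{0,i\}$ and $|z|\le\frac32$.*

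**Proof.** Call the difference of the two sides of (4), at $(y,s)=(x_{t+1},f(x_t))$, the *loss* at date $t$. By (3), every plan from $x_0<1$ satisfies

$$\sum_{t<N}\beta^{t+1}R_*(h_t)=W(x_0)-\beta^NW(x_N)-\sum_{t<N}\beta^{t+1}\,\mathrm{loss}_t .$$

Hence $v\le W$. From $z\in Z$, choose $a$ with $az\ge0$, make the pulse to $T_az\in Z$, and repeat. This plan has no losses and stays away from $1$. Therefore $v=W$ on $\xi(Z)$ and on $f^{-i}\xi(Z)$.

It follows that optimal plans from these sets have no losses. They do harvest, since $W>0$, and all their harvests have the form (5). The disjointness in Lemma 7 i) now gives i).

For ii), let $h=s-y\ge h_*$ be an optimal harvest from the grown stock $s$. Then $y<\frac12<s$. Choose $p\in\Pi_+\cup\Pi_-$ with $R_*(h)=ph-H(p)$. The escapement $\alpha=\alpha(p)$ is feasible, and $v(\alpha)=W(\alpha)$. Hence

$$p(s-\alpha)-H(p)+W(\alpha)\le R_*(h)+v(y)\le p(s-y)-H(p)+W(y).$$

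But $\alpha$ is the only maximizer of $W(x)-px$ on $[0,\omega(p)]$. Thus $y=\alpha$. ■

## 4 Expansion of the optimal policy

### 4.1 *An open set of data*

We break the tie between the two types by tilting the two pieces of $R_*$. Let

$$R^\varepsilon(h)=\max\Big\{0,\ \max_{a=\pm1}\Big[R_a(h)+\varepsilon a\beta^{-k_a}\frac{h-h_a(0,0)}{\partial_1h_a(0,0)}\Big]\Big\}.$$

Fix a compact interval $I_a$ in the interior of $H'(\Pi_a)$, whose interior contains $h_a(z,T_az)$ for all $z\in Z_a$. For small $\varepsilon>0$, the convex function $R^\varepsilon$ vanishes near $0$. On a fixed neighbourhood of $H'(\Pi_a)$ it equals the bracket with index $a$.

An *$(\varepsilon,\delta)$-datum* is a datum $(\tilde f,\tilde\beta,R)$ for which

$$\|\tilde f-f\|_{C^2},\qquad|\tilde\beta-\beta|,\qquad\|R-R^\varepsilon\|_{C^0[0,1]},\qquad\|R-R^\varepsilon\|_{C^2(I_+\cup I_-)}$$

are all less than $\delta$. These data form an open set. It contains data of the form $(f,\beta,R)$: mollify $R^\varepsilon$ and add $c_1h+c_2h^2$, with $c_2>0$ and $|c_1|$ small. The slope $R'(0)=c_1$ may have either sign.

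We shall prove that all $(\varepsilon,\delta)$-data are chaotic if first $\varepsilon$ and then $\delta$ are small enough. From now on, plans, pulses, $V$ and $v$ refer to such a datum. The objects $W$, $\xi$, $T_a$, $h_a$ and $\varphi_a$ remain those of Section 3. We take $\delta$ so small that $\tilde f(\min\xi)>\max\xi$ and $\gamma_a:=\tilde\beta^{k_a+i_a}\le\gamma$.

**Lemma 9** *For small $\varepsilon$ and $\delta$ the following hold.*

*i) Every optimal harvest is at least $1/3$. Its escapement is $\tilde f^{-e}\xi(z)$ with $e\in\{0,i\}$ and $z\in\operatorname{int}Z$. We call $z$ the coordinate of the escapement.*

*ii) No optimal plan from $\tilde f^{-i}\xi(Z)$ harvests in its first $i$ periods.*

*iii) Every optimal plan from $\xi(z)$, $z\in Z$, begins with a pulse of some type $a$ to some $z'\in\operatorname{int}Z$. The distance from $(z,z')$ to $\Sigma_a$ tends uniformly to $0$ as $\varepsilon,\delta\to0$.*

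**Proof.** Take any sequence of data with $\varepsilon,\delta\to0$. Their returns are convex and converge uniformly to $R_*$, so $\limsup R'(h)\le0$ for each $h<h_*$. By Lemma 4, every limit of optimal harvests is at least $h_*$. In particular, optimal harvests are eventually at least $1/3$.

Any sequence of optimal plans for these data has a convergent subsequence. By Lemma 2 its limit is optimal for $(f,\beta,R_*)$. Since each $h_t$ is either $0$ or at least $1/3$, the calendars along this subsequence eventually agree with that of the limit on any given finite time interval. A sequence of counterexamples to i), ii) or iii) would therefore contradict Lemma 8. ■

An optimal plan from $\xi(z_0)$ is thus a sequence of pulses, of types $a_n$, from $z_n$ to $z_{n+1}$. We call it an optimal plan from $z_0$. Put $J=(v-W)\circ\xi$ and

$$F_a(z,z')=\tilde\beta^{k_a}R\big(\tilde f^{k_a}\xi(z)-\tilde f^{-i_a}\xi(z')\big)+\gamma_aW(\xi(z'))-W(\xi(z)).$$

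All pulses between points of $Z$ are feasible. Hence

$$J(z)=\max_{a=\pm1,\ z'\in Z}\{F_a(z,z')+\gamma_aJ(z')\}, \tag{6}$$

and the maximizers are the first pulses of the optimal plans. The function $F_a$ is $C^3$ on $Z^2$, and $R''>0$ gives

$$\partial_1\partial_2F_a<0. \tag{7}$$

Let

$$D_a(z,z')=\beta^{k_a}\big[W(f^{k_a}\xi(z))-W(f^{-i_a}\xi(z'))-R_*(h_a(z,z'))\big].$$

By (4) and (5), $D_a\ge0$, with equality on $\Sigma_a$. On a fixed neighbourhood of $\Sigma_a$ we have, by (3),

$$F_a=-D_a+\varepsilon\varphi_a+o(1)\qquad\text{uniformly as }\delta\to0. \tag{8}$$

**Lemma 10** *If first $\varepsilon$ and then $\delta$ are small enough, every optimal plan has $z_n\in Z_{a_n}$ for all $n$.*

**Proof.** We have $|\varphi_a|\le2M$ on $Z^2$. Apply (8) to an optimal pulse for an upper bound in (6). For a lower bound, apply it to the pulse from $z$ to $T_az$ with $az\ge0$. This gives $|J|\le3M\varepsilon$.

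Suppose that a pulse of type $a$ is optimal at a point $z$ with $az<-1/50$. By Lemma 7 iii) and (2),

$$J(z)\le\varepsilon\big(-\tfrac1{50M}+5M\gamma\big)+o(1)<0 .$$

The pulse of type $-a$ from $z$ to $T_{-a}z$ gives $J(z)\ge\varepsilon(\frac1{50M}-5M\gamma)-o(1)>0$, a contradiction. ■

### 4.2 *The Euler equations*

Along an optimal plan put $m_n=\partial_1F_{a_n}(z_n,z_{n+1})$. Since $z_{n+1}\in\operatorname{int}Z$,

$$\partial_2F_{a_n}(z_n,z_{n+1})+\gamma_{a_n}m_{n+1}=0. \tag{9}$$

We now solve this equation for $z_{n+1}$.

Near the graph of $T_a$ over $Z_a$, the function $D_a$ is $C^3$ and $\partial_1\partial_2D_a>0$. Its gradient vanishes on the graph. Differentiating along the graph, we find

$$\partial_2^2D_a=-\partial_1\partial_2D_a/T_a'>0,\qquad\partial_1^2D_a=-T_a'\,\partial_1\partial_2D_a. \tag{10}$$

Fix $r>0$ so small that $\partial_2^2D_a>0$ and $h_a\in\operatorname{int}I_a$ on the strip $\{z\in Z_a,\ |z'-T_az|\le r\}\subset Z^2$. On this strip (8) holds in $C^2$.

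For small $\bar m$, $\varepsilon$ and $\delta$, and for $(z,m)\in Z_a\times[-\bar m,\bar m]$, the equation $\partial_2F_a(z,z')+\gamma_am=0$ therefore has exactly one solution $z'=\Phi_a(z,m)$ in the strip. Put $\Psi_a(z,m)=\partial_1F_a(z,\Phi_a(z,m))$. Both functions are $C^2$. Omitting the index $a$ and writing subscripts for derivatives, we have

$$\Phi_z=-\frac{F_{12}}{F_{22}},\qquad\Phi_m=-\frac{\gamma_a}{F_{22}},\qquad\Psi_z=F_{11}-\frac{F_{12}^2}{F_{22}},\qquad\Psi_m=\gamma_a\Phi_z .$$

Thus $0<\Phi_m\le b$, where $b$ is independent of the small parameters $\bar m,\varepsilon,\delta$. Set $\zeta=1/(40b)$. By (10), $\Phi_z\to T_a'$ and $\Psi_z\to0$ as these parameters tend to $0$. We may therefore fix $\bar m$ so that, for small $\varepsilon$ and $\delta$,

$$|\Phi_z+\tfrac32|\le\tfrac1{50},\qquad0<\Phi_m\le b,\qquad|\Psi_z|\le\zeta,\qquad-2\gamma\le\Psi_m<0. \tag{11}$$

By Lemmas 9 and 10, $z_{n+1}-T_{a_n}z_n$ and $m_n$ are uniformly small when $\varepsilon$ and $\delta$ are. So we may assume that every optimal plan satisfies $|m_n|\le\bar m$ and

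$$z_{n+1}=\Phi_{a_n}(z_n,m_{n+1}),\qquad m_n=\Psi_{a_n}(z_n,m_{n+1}), \tag{12}$$

$$\big|z_{n+1}-(a_n-\tfrac32z_n)\big|\le\tfrac1{50}. \tag{13}$$

Expanding to first order in $\varepsilon$ and using (8) and (10), we get

$$\Psi_a(z,0)=\varepsilon\,(\partial_1\varphi_a+T_a'\,\partial_2\varphi_a)(z,T_az)+O(\varepsilon^2)+o(1),$$

where $o(1)$ refers to $\delta\to0$. Hence we may also assume that $\varepsilon/(2M)\le a\Psi_a(z,0)\le2M\varepsilon$. Since $|\Psi_m|\le2\gamma$, equations (12) and (2) give first the upper and then the lower bound in

$$\frac{\varepsilon}{3M}\le a_nm_n\le3M\varepsilon. \tag{14}$$

We fix $\varepsilon$, with $300M\varepsilon\le\zeta$, and then $\delta$, so that all of the above holds. We also fix an $(\varepsilon,\delta)$-datum. From here on, constants $C$ may depend on this datum.

Let $E\subset\operatorname{int}Z$ be the set of coordinates of all escapements of optimal plans.

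**Lemma 11** *i) There is $\hat z$, with $|\hat z|\le1/50$, such that an optimal plan from $z$ can begin with type $-1$ exactly when $z\le\hat z$, and with type $+1$ exactly when $z\ge\hat z$.*

*ii) From each $z\in E$ there is exactly one optimal plan.*

*iii) Fix $t\ge0$ and $e\in\{0,i\}$. Among the optimal plans whose first harvest has date $t$ and an escapement of the form $\tilde f^{-e}\xi(z)$, the initial stock is a Lipschitz function of $z$.*

**Proof.** For an optimal plan from $z_0$, equation (6) gives

$$J(z)\ge J(z_0)+m_0(z-z_0)-C(z-z_0)^2\qquad(z\in Z). \tag{15}$$

Write $\Delta$ for differences between two optimal plans. Adding their inequalities (15), we find a finite $\kappa\ge0$ such that

$$\Delta m_0\,\Delta z_0\ge-\kappa(\Delta z_0)^2. \tag{16}$$

The sets $S_a$ of points from which type $a$ is optimal are closed, cover $Z$, and satisfy $S_a\subset Z_a$. Suppose that a point of $S_+$ lies to the left of a point of $S_-$. By bisection there are such pairs with $\Delta z_0>0$ arbitrarily small. By (14) they have $\Delta m_0\le-2\varepsilon/(3M)$, which contradicts (16). This proves i).

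An optimal plan is determined by $(z_0,m_0)$. Indeed, (14) determines $a_0$, then (7) determines $z_1$, then (9) determines $m_1$, and so on.

If $z\in E$, then by Lemma 9 there are $s\ge1/3$ and $e\in\{0,i\}$ such that $z$ maximizes over $Z$ the function

$$R(s-\tilde f^{-e}\xi(\cdot))+\tilde\beta^e\,(W\circ\xi+J). \tag{17}$$

So $J$ is touched from above at $z$ by a function with a uniformly bounded second derivative. Together with (15), this shows that $J'(z)$ exists and that every optimal plan from $z$ has $m_0=J'(z)$. This proves ii). (Differentiability at optimally chosen states is a familiar feature of nonconcave problems; see Amir et al. [2].)

Adding the upper bounds at two points of $E$ gives $\Delta J'\,\Delta z\le C(\Delta z)^2$. With (16), this shows that $J'$ is Lipschitz on $E$. The first order condition for (17) then expresses $R'(h_t)$ as a Lipschitz function of $z$. Since $R''>0$, both $h_t$ and $x_0=\tilde f^{-t-1}(h_t+\tilde f^{-e}\xi(z))$ are Lipschitz functions of $z$. ■

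**Lemma 12** *Inequality (16) holds with $\kappa=2\zeta$. If two optimal plans begin with the same type and $\Delta z_0>0$, then*

$$\Delta z_1\le-\lambda\,\Delta z_0,\qquad\lambda=\tfrac75 .$$

**Proof.** Let $\kappa\ge0$ be the least constant in (16), and take two optimal plans with $\Delta z_0>0$. If their first types differ, then $\Delta m_0>0$ by Lemma 11 i) and (14).

Suppose that the types agree. Exchanging the two choices of $z_1$ in (6) and using (7), we get $\Delta z_1\le0$. Moreover

$$\Delta m_1\le\kappa|\Delta z_1|.$$

This follows from (16) if $\Delta z_1<0$, and from Lemma 11 ii) if $\Delta z_1=0$. By (12),

$$\Delta z_1=\overline{\Phi_z}\,\Delta z_0+\overline{\Phi_m}\,\Delta m_1,\qquad\Delta m_0=\overline{\Psi_z}\,\Delta z_0+\overline{\Psi_m}\,\Delta m_1. \tag{18}$$

The bars denote averages over the segment joining the two points $(z_0,m_1)$, and these averages satisfy (11).

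If $\Delta m_1\le0$, then $\Delta m_0\ge-\zeta\Delta z_0$. If $\Delta m_1>0$, then $|\Delta z_1|\le2\Delta z_0$, and so $\Delta m_0\ge-(\zeta+4\gamma\kappa)\Delta z_0$. Minimality of $\kappa$ gives $\kappa\le\zeta+4\gamma\kappa$, whence $\kappa\le2\zeta$.

The first equation in (18) now gives $(1+2b\zeta)|\Delta z_1|\ge1.48\,\Delta z_0$, and $1.48/1.05>7/5$. ■

## 5 Ergodic behaviour of the optimal plans

Choose one optimal plan from each $z\in Z$, of type $+1$ at $\hat z$, and put $Tz=z_1$. By Lemma 11 ii), the chosen plan has $z_n=T^nz$. The map $T$ is decreasing, and expands distances by at least $\lambda$, on each of $[-\frac85,\hat z)$ and $[\hat z,\frac85]$.

For a word $w=(a_0,\dots,a_{n-1})$, let $[w]$ be the set of points whose chosen plans begin with these types. It is an interval of length at most $|Z|\lambda^{-n}$. We discard the words for which $[w]$ has at most one point. For the others define

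$$g_w=\sup_{z\ne\tilde z\text{ in }[w]}\frac{|z-\tilde z|}{|T^nz-T^n\tilde z|}.$$

For Borel sets $X$ and words $w'$ of length $n'$ we have

$$\big|[w]\cap T^{-n}X\big|\le g_w|X|,\qquad g_{ww'}\le\lambda^{-n'}g_w. \tag{19}$$

Call $w$ *long* if $T^n[w]$ has diameter greater than $1/100$, and *short* otherwise. This division follows the growth lemmas for hyperbolic systems with singularities (see Chernov and Markarian [4]). The usual two-sided distortion estimate is not available here, because $T^n$ jumps inside $[w]$. A one-sided estimate is enough.

**Lemma 13** *i) A short word has at most two extensions by three letters.*

*ii) There is $C_1$ such that $g_w\le C_1|[w]|$ for every long word $w$.*

**Proof.** We use (13) and $|\hat z|\le0.02$. Let $w$ be short, and consider the first of the next three letters that is not constant on $[w]$.

- If it is $a_n$, then $|z_n|\le0.03$ on $[w]$. Hence $|z_{n+1}-a_n|\le0.065$ and $a_{n+1}=a_n$. Next $|z_{n+2}+a_n/2|<0.12$, so $a_{n+2}=-a_n$.
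- If it is $a_{n+1}$, the values of $z_{n+1}$ form a set of diameter at most $0.055$. Hence $|z_{n+1}|\le0.075$ and $a_{n+2}=a_{n+1}$.
- If it is $a_{n+2}$, or there is no such letter, there is nothing to prove.

This gives i).

For ii), take two distinct points of $[w]$ and their chosen plans. Put $\rho_l=\Delta z_{l+1}/\Delta z_l<0$ for $l<n$, and $q_l=\Delta m_l/\Delta z_l$ for $l\le n$. By Lemma 12, $q_l\ge-2\zeta$. Equations (18) at step $l$ give

$$\rho_l=\frac{\overline{\Phi_z}}{1-\overline{\Phi_m}\,q_{l+1}},\qquad q_l=\overline{\Psi_z}+\frac{\overline{\Psi_m}\ \overline{\Phi_z}\ q_{l+1}}{1-\overline{\Phi_m}\,q_{l+1}}. \tag{20}$$

The denominator is positive, since $\rho_l$ and $\overline{\Phi_z}$ are both negative. With the coefficients held fixed, both $|\rho_l|$ and $q_l$ are increasing functions of $q_{l+1}$. By (11), the second function maps $[-2\zeta,2\zeta]$ into itself, with Lipschitz constant at most $1/2$.

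The coefficients depend little on the pair of points. Indeed, $|\Delta z_l|\le|Z|\lambda^{l-n}$ and $|\Delta m_l|\le\zeta|\Delta z_l|+2\gamma|\Delta m_{l+1}|$, so $|\Delta m_l|\le C\lambda^{l-n}$. Since $\Phi$ and $\Psi$ are $C^2$, the coefficients in (20) for any two pairs in $[w]$ differ by at most $C\lambda^{l-n}$.

As $w$ is long, we can fix a pair with $|\Delta z_n|>1/100$. By (14) it has $|q_n|\le600M\varepsilon\le2\zeta$. Hence $|q_l|\le2\zeta$ for all $l$.

Denote by primes the quantities of any other pair, and put $e_l=(q_l-q_l')^+\le4\zeta$. In the primed version of (20), replace $q'_{l+1}$ by $\min\{q_{l+1},q'_{l+1}\}\in[-2\zeta,2\zeta]$. This can only decrease $q_l'$ and $|\rho_l'|$. Therefore

$$e_l\le\tfrac12e_{l+1}+C\lambda^{l-n},\qquad\log|\rho_l|-\log|\rho'_l|\le Ce_{l+1}+C\lambda^{l-n}.$$

The first inequality bounds $\sum e_l$ independently of $w$. The second then gives $\prod|\rho_l|\le C\prod|\rho_l'|$. That is,

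$$\frac{|\Delta'z_0|}{|\Delta'z_n|}\le C\,\frac{|\Delta z_0|}{|\Delta z_n|}\le100\,C\,|[w]|.\qquad■$$

**Proposition 14** *There are a finite partition of $Z$ into Borel sets $X_1,\dots,X_N$ and ergodic $T$-invariant probability measures $\nu_1,\dots,\nu_N$ with the following properties. Each $\nu_l$ has bounded density and entropy at least $\log\lambda$. For every bounded Borel function, the Birkhoff averages converge to its $\nu_l$-integral at Lebesgue almost every point of $X_l$.*

**Proof.** Let $\Lambda_n$ be the sum of $g_w$ over the words of length $n$. By (19) and Lemma 13,

$$\Lambda_{n+3}\le2\lambda^{-3}\Lambda_n+8C_1|Z|.$$

Since $\lambda^3>2$, the sequence $\Lambda_n$ is bounded. By (19),

$$|T^{-n}X|\le C|X|\qquad\text{for all $n$ and all Borel sets }X. \tag{21}$$

Almost every point lies in $[w]$ for infinitely many long words $w$. To see this, fix a word of length $n$. Consider the points of its interval whose words of lengths $n,n+3,\dots,n+3(l-1)$ are all short. Up to a finite set, they lie in at most $2^l$ intervals of length at most $|Z|\lambda^{-3l}$, and the total length of these tends to $0$.

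Now let $X=T^{-1}X$ with $|X|>0$. By the Lebesgue density theorem there is a long word with $|[w]\cap X|\ge\frac12|[w]|$. By (19) and Lemma 13,

$$\tfrac12|[w]|\le g_w|X|\le C_1|[w]|\,|X|.$$

So $|X|\ge1/(2C_1)$. Consequently $Z$ splits into finitely many invariant sets $X_l$ of positive measure, none of which can be split into two invariant sets of positive measure.

Consider the Cesàro averages of the images under $T^n$ of normalized Lebesgue measure on $X_l$. By (21) their densities are uniformly bounded. A weak-$*$ limit in $L^\infty$ defines an invariant probability measure $\nu_l$ carried by $X_l$. It is ergodic by the choice of $X_l$.

The set on which the Birkhoff averages of a given function converge to its $\nu_l$-integral is invariant and has full $\nu_l$-measure. Hence it contains almost all of $X_l$. Finally, $\nu_l([w])\le C\lambda^{-n}$ for words of length $n$, so the entropy is at least $\log\lambda$. ■

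We can now prove the main result.

**Theorem 15** *Let $f$ satisfy Assumption I and let $0<\beta<1$.*

*i) If $\beta f'(0)\le1$, then for every $R$ satisfying Assumption II, every optimal plan reaches $0$ in finite time.*

*ii) If $\beta f'(0)>1$, there is an $R$ satisfying Assumption II such that every datum in a $C^2$ neighbourhood of $(f,\beta,R)$ is chaotic in the sense of Definition 1. The return $R$ can be taken to be a polynomial. It can be taken either strictly increasing or negative on small harvests.*

**Proof.** Part i) is Proposition 3. For ii), we verify Definition 1 for the datum fixed in Section 4. The assertions on $R$ then follow from Section 4.1 and the density of polynomials in $C^2$.

*Calendars.* An optimal plan from $x>0$ has a first harvest, since $V(x)>0$. By Lemma 9 it then waits $e\in\{0,i\}$ periods and continues with infinitely many pulses. So it never reaches $0$. The successive gaps in its calendar are

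$$e+k_{a_0},\qquad i_{a_0}+k_{a_1},\qquad i_{a_1}+k_{a_2},\qquad\dots$$

Since $k_+\ne k_-$, the calendar and $e$ determine all the types. The types determine $z_0$ by Lemma 12, and then $x$ is determined by Lemma 11 iii). Thus each calendar is used from at most two initial stocks.

Each $h_t$ is $0$ or at least $1/3$, so an asymptotically cyclic plan has an eventually periodic calendar. There are only countably many such calendars. This proves property i).

*The set $K$.* The set of optimal escapements is compact, by Lemmas 2 and 9. Let $K$ be the set of states visited by optimal plans starting there. Each of these states follows an escapement by at most $k+i+j$ periods. Hence $K$ is a compact subset of $(0,1)$.

By Lemmas 9 ii) and 11 ii), the optimal plan from an escapement is unique, and hence so is the optimal plan from any point of $K$. By compactness this plan depends continuously on its initial state. So $G$ restricts to a continuous map $g:K\to K$.

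On an interval contained in $K$, the calendar would be constant, contrary to property i). Hence $K$ is nowhere dense. It has positive measure because it carries the absolutely continuous measures constructed next. This proves property ii).

*Invariant measures.* Each $\nu_l$ is carried by $E$, and $\xi$ conjugates $T|_E$ to the first return map of $g$ to $\xi(E)$. Let $n(z)=k_{a_0}+i_{a_0}$ be the return time, and put

$$\mu_l=\Big(\int n\,d\nu_l\Big)^{-1}\int\sum_{t<n(z)}\delta_{g^t\xi(z)}\,d\nu_l(z).$$

This is the usual tower measure over $\nu_l$, so it is $g$-invariant and ergodic. The states in a pulse have the form $\tilde f^t\xi(z)$ or $\tilde f^{-t}\xi(Tz)$. As $\nu_l$ is $T$-invariant and absolutely continuous, $\mu_l$ is absolutely continuous. By Abramov's formula [1], its entropy is that of $\nu_l$ divided by $\int n\,d\nu_l$, which is positive.

Apply Proposition 14 to $n(z)$ and to the sums, over the first pulse, of the functions in a countable dense subset of $C[0,1]$. It follows that, for $z\in E$ outside a null set, the plan from $\xi(z)$ is equidistributed with respect to some $\mu_l$.

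Consider the initial stocks that admit an optimal plan whose first escapement has its coordinate in this null set. By Lemma 11 iii), they lie in countably many Lipschitz images of null sets. This proves property iii).

*The value function.* For $x$ in a compact subset of $(0,1)$, $V(x)$ is bounded away from $0$, so the date $t$ of the first harvest is bounded. If $y$ is its escapement, the function

$$\tilde x\mapsto\tilde\beta^t\big[R(\tilde f^{t+1}(\tilde x)-y)+v(y)\big]$$

touches $V$ from below at $x$. As $h_t\ge1/3$, it does so on a neighbourhood of uniform size, and its $C^2$ norm is uniformly bounded. Hence $V$ is locally the sum of a convex function and a smooth one. So it is locally Lipschitz, and it is differentiable except at countably many points, where its derivative jumps upwards.

Suppose that $V$ is differentiable throughout some open interval. For each $t$, the stocks admitting an optimal plan with first harvest at date $t$ form a closed set. By Baire's theorem, one of these sets contains an open subinterval $X$.

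For $x\in X$, any such plan satisfies $V'(x)=\tilde\beta^t(\tilde f^{t+1})'(x)R'(h_t)$. This determines $h_t$, hence the escapement, and hence the whole plan. By compactness the plan depends continuously on $x\in X$. Its calendar is therefore constant on $X$, contrary to property i). This proves property iv). ■

## 6 Examples

**Example 16** ***Logistic growth.*** The function $f(x)=x+rx(1-x)$ satisfies Assumption I for $0<r<1$. Chaotic returns exist exactly when $\beta>1/(1+r)$. Maroto and Moran [18] use $r=0.53$ for North Sea herring, which gives the threshold $1/1.53\simeq0.654$. With this growth function and their discount factor $\beta=0.83$, there is therefore an open set of convex returns for which almost no initial stock leads to a cycle. Like their return, these can be taken negative on small harvests. We make no claim that their particular return $6.94h-2.544h^{0.709}$ produces chaos.

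**Example 17** ***Beverton–Holt growth.*** The function $f(x)=\varrho x/(1+(\varrho-1)x)$ satisfies Assumption I for $\varrho>1$. Chaotic returns exist exactly when $\beta>1/\varrho$. For each fixed $\varrho$ this includes all discount factors close to $1$, with a return that depends on the discount factor.

## 7 Concluding remarks

For every growth function satisfying Assumption I and every discount factor with $\beta f'(0)>1$, asymptotic cyclicity fails on an open set of convex returns. Hence there is no generic theorem of convergence to cycles in this model at a fixed discount factor. On the same open set, the upward jumps of the marginal value function noted in [18] are dense.

The result also bears on computation. The optimal plans in Theorem 15 ii) are eventually interior and the value function is locally Lipschitz, as in the setting of [18]. But a stationary policy on a finite grid always produces eventually periodic paths. A cycle found by discretization is therefore not, by itself, proof of an optimal cycle, however accurately the value function has been computed.

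Two questions are left open. We have not shown that the measure in Definition 1 iii) is unique. We have also not determined whether chaos occurs within the power-law returns estimated for schooling fisheries.

## References

[1] L.M. Abramov, The entropy of a derived automorphism, Dokl. Akad. Nauk SSSR 128 (1959) 647-650.

[2] R. Amir, L.J. Mirman, W.R. Perkins, One-sector nonclassical optimal growth: optimality conditions and comparative dynamics, International Economic Review 32 (1991) 625-644.

[3] M. Boldrin, L. Montrucchio, On the indeterminacy of capital accumulation paths, Journal of Economic Theory 40 (1986) 26-39.

[4] N. Chernov, R. Markarian, Chaotic Billiards, American Mathematical Society, Providence, 2006.

[5] C.W. Clark, Economically optimal policies for the utilization of biologically renewable resources, Math. Biosci. 12 (1971) 245-260.

[6] G. Contreras, Ground states are generically a periodic orbit, Invent. Math. 205 (2016) 383-412.

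[7] H. Dawid, M. Kopel, On the economically optimal exploitation of a renewable resource: the case of a convex environment and a convex return function, Journal of Economic Theory 76 (1997) 272-297.

[8] H. Dawid, M. Kopel, On optimal cycles in dynamic programming models with convex return function, Economic Theory 13 (1999) 309-327.

[9] H. Dawid, M. Kopel, G. Feichtinger, Complex solutions of nonconcave dynamic optimization models, Economic Theory 9 (1997) 427-439.

[10] W.D. Dechert, K. Nishimura, A complete characterization of optimal growth paths in an aggregated model with a non-concave production function, Journal of Economic Theory 31 (1983) 332-354.

[11] R. Deneckere, S. Pelikan, Competitive chaos, Journal of Economic Theory 40 (1986) 13-25.

[12] J. Du, X. Su, P. Thieullen, $C^2$-generic periodicity and hyperbolicity of Aubry sets, arXiv:2612.20702, 2026.

[13] R. Hannesson, Fishery dynamics: a North Atlantic cod fishery, Can. J. Econ. 8 (1975) 151-173.

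[14] M. Kopel, H. Dawid, G. Feichtinger, Periodic and chaotic programs of intertemporal optimization models with non-concave net benefit function, Journal of Economic Behavior and Organization 33 (1998) 435-447.

[15] A. Lasota, J.A. Yorke, On the existence of invariant measures for piecewise monotonic transformations, Trans. Amer. Math. Soc. 186 (1973) 481-488.

[16] M. Majumdar, T. Mitra, Robust ergodic chaos in discounted dynamic optimization models, Economic Theory 4 (1994) 677-688.

[17] J.M. Maroto, M. Moran, Lipschitz continuous dynamic programming with discount, Nonlinear Analysis 62 (2005) 877-894.

[18] J.M. Maroto, M. Moran, Lipschitz continuous dynamic programming with discount II, manuscript, Universidad Complutense, Madrid, 2006.

[19] T. Mitra, G. Sorger, On the existence of chaotic policy functions in dynamic optimization, Japanese Economic Review 50 (1999) 470-484.

[20] K. Nishimura, G. Sorger, M. Yano, Ergodic chaos in optimal growth models with low discount rates, Economic Theory 4 (1994) 705-717.

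[21] K. Nishimura, M. Yano, Nonlinear dynamics and chaos in optimal growth: an example, Econometrica 63 (1995) 981-1001.

[22] N.L. Stokey, R. Lucas, E. Prescott, Recursive Methods in Economic Dynamics, Harvard University Press, Cambridge, 1989.
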